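# Universal Compressive Shift Retrieval: Logarithmically Many Continuous Measurements at Prime Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic shift between two signals can be read from one suitable Fourier coefficient of each, provided that the coefficient is nonzero. We ask what it costs to drop this proviso and serve every complex signal of length $n$ whose shift is unique. For prime $n$, we show that $2n-2$ real measurements are necessary if they are linear, or if they are continuous and the shift acts linearly on them. In contrast, we construct $4\lceil\log_2 n\rceil+6$ deterministic, nonadaptive, continuous measurements that always suffice. For composite $n$ with smallest prime factor $p$, the construction uses $O(n/p)$ measurements, which is optimal up to a constant factor. The measurements are assumed to be exact real numbers. At prime lengths the construction tolerates small errors in the signals, whereas a fixed relative error level requires $\Omega(n)$ continuous measurements.

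## I. Introduction

Sensors that record shifted copies of one waveform, as in sonar or acoustic localization, often need to report nothing but the shift. Ohlsson, Eldar, Yang and Sastry [1] introduced *compressive shift retrieval* (CSR) for this purpose. They showed that one Fourier coefficient per signal is enough if its frequency is coprime to the length and the coefficient does not vanish.

The last requirement concerns the signal, which is unknown when the sensor is built. A signal can have a perfectly well defined shift and no energy at the chosen frequency. This leads to our question: *How far can two signals be compressed if the shift must be recovered whenever it is unique?*

Some regularity must be imposed, since otherwise each sensor could report its offset from the lexicographically first rotation of its signal. We require only continuity. This already prevents a sensor from storing the whole signal in the digits of a few numbers. Indeed, by the Borsuk–Ulam theorem, any continuous map $\mathbb C^n\to\mathbb R^m$ with $m<2n$ identifies signals that are arbitrarily far apart.

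Our main contribution is an explicit continuous sensing map with

$$m=4n/p+4\lceil\log_2p\rceil+2$$

exact real outputs, where $p$ is the smallest prime factor of $n$. It recovers every unique shift from the two measurement vectors alone. For prime $n$, the number of measurements is logarithmic.

We also show that this gain is unavailable within the framework of [1]. At prime lengths, neither linear measurements nor continuous measurements that retain the commutation property of [1] can save more than two of the $2n$ real numbers.

### A. Prior Work

The guarantees of [1] were rederived through circulant matrices in [2], and circulant sensing matrices were treated in [3]. These schemes are linear, so Theorem 6 below limits what they can achieve for all signals. Sketches of cyclically shifted strings have been studied in both linear [4], [5] and nonlinear [6] form. They are randomized and may fail on a given input.

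Coincidence theorems of Borsuk–Ulam type [7], [8] describe when a continuous map must identify two points of one orbit. Our Lemma 5 and Theorem 7 apply this classical method, and related obstructions to continuous canonical forms appear in [9]. Separating the points of each orbit is, however, weaker than CSR. It reveals the shift to a decoder that *knows the signal*, whereas our decoder sees only two measurement vectors. One can pass from separation to CSR by measuring every shift in a difference cover, in the spirit of [4], but this multiplies the number of measurements by about $\sqrt n$.

The result closest in spirit is due to Krieg, Novak and Ullrich [10], who approximate a vector from logarithmically many continuous measurements. Their measurements are adaptive, and the overall measurement map is discontinuous. Ours is a single continuous map fixed in advance.

Two of our ingredients are familiar from dimension theory: staggered grids [11], and the projection onto a low-dimensional skeleton of all points outside an exceptional set (compare [12]). The step that we believe to be new is to treat the *set of shifts for which this projection fails* as a new and sparser signal, and to iterate.

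### B. Notation and Assumptions

Throughout, $n\ge2$ and $p$ is the smallest prime factor of $n$. An *array* is a real matrix with rows indexed by $\mathbb Z_n=\{0,\dots,n-1\}$. A signal $x\in\mathbb C^n$ is identified with the $n\times2$ array of its real and imaginary parts. The shift acts on rows by $(D^su)_{a,i}=u_{a-s,i}$. We write $\|u\|_0$ for the number of nonzero real entries, $\|u\|_\infty$ for their largest absolute value, and $\|u\|_2$ for the Euclidean norm. Let

$$\gamma(u)=\min_{s\ne0}\|u-D^su\|_\infty,\qquad \Delta(u)=\min_{s\ne0}\|u-D^su\|_2 .$$

Both functions are shift invariant, and each is $2$-Lipschitz in its own norm. The shift of $x$ is unique exactly when $\gamma(x)>0$. We call such signals *aperiodic* and denote their set by $\mathcal X$.

A *sensing map* is a continuous map $f:\mathbb C^n\to\mathbb R^m$. It is *universal* if some decoder returns $s$ from $(f(x),f(D^sx))$ for all $x\in\mathcal X$ and all $s\in\mathbb Z_n$. Thus $m$ counts real numbers per signal, and a Fourier coefficient counts as two. The decoder is an arbitrary function of the exact measurements. We make no claim about running time or bit rate.

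### C. Organization

Section II gives the construction. Section III bounds what Fourier, linear and commuting measurements can do, and Section IV treats noise. Section V lists what remains open. The proofs are collected in the appendices.

## II. Noise-Free Universal Shift Retrieval

**Theorem 1 (Universal Shift Recovery).** *For every $n\ge2$ and every integer $J\ge1$, there is a universal sensing map with*

$$m=4n/p+2+2J\lceil p^{1/J}\rceil .$$

The choice $J=\lceil\log_2p\rceil$ gives the count stated in the introduction, and in particular the following.

**Corollary 2 (Prime Lengths).** *If $n$ is prime, then $4\lceil\log_2n\rceil+6$ continuous real measurements of each signal determine the shift of every nonconstant $x\in\mathbb C^n$.*

The idea is to round the signal to a grid that is fine enough to reveal the shift. A continuous rounding rule has transition zones in which its output is not an integer, and only entries in these zones are expensive to report. We give each row its own zones. A nonzero entry is then expensive for at most one shift of the signal, so few shifts have many expensive entries. Those shifts form a sparse pattern that moves with the signal. If the pattern is absent, rounding succeeds for every shift. If it is present, we retrieve the shift of the pattern instead.

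To make this precise, write $\{t\}=t-\lfloor t\rfloor$, and define for $a\in\{0,\dots,n-1\}$

$$\kappa_a(t)=\max\Big\{0,\;1-2n\operatorname{dist}\Big(t-\tfrac{2a+1}{2n},\,\mathbb Z\Big)\Big\},$$

$$q_a(t)=\lfloor t\rfloor+\min\big\{1,\max\{0,\;2n\{t\}-2a-\tfrac12\}\big\}.$$

These functions have the following properties.

- $\kappa_a$ is $2n$-Lipschitz, and it is positive exactly when $a/n<\{t\}<(a+1)/n$.
- $q_a$ is continuous, and $|q_a(t)-t|\le1$.
- $q_a(t)$ is an integer whenever $\kappa_a(t)\le1/2$.

For an array $u$, let $Q(u)_{a,i}=q_a(u_{a,i})$. Let $\rho_r(u)$ be the $(r+1)$th largest of the numbers $\kappa_a(u_{a,i})$. If $\rho_r(u)\le1/2$, then $Q(u)$ has at most $r$ noninteger entries. The pattern of expensive shifts is the $n\times1$ array

$$T_r(u)_g=24p\,\rho_r(D^{-g}u),\qquad g\in\mathbb Z_n. \tag{1}$$

**Lemma 3 (Few Shifts Are Expensive).** *The map $T_r$ is $48np$-Lipschitz in $\|\cdot\|_\infty$, and*

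$$T_r(D^su)=D^sT_r(u),\qquad \|T_r(u)\|_0\le\frac{\|u\|_0}{r+1}.$$

**Lemma 4 (Reporting an Almost Integer Vector).** *Let $B_r$ be the $(2r+1)\times L$ matrix with entries $\pi^{kl}$, $1\le k\le2r+1$, $1\le l\le L$. Then $B_r$ is injective on the set of vectors in $\mathbb R^L$ with at most $r$ noninteger entries.*

We apply $B_r$ to an array by listing its entries in a fixed order.

*The sensing map.* Put $r_0=2n/p$ and $r_1=\dots=r_J=\lceil p^{1/J}\rceil-1$. For $x\in\mathcal X$, let $\bar x$ be the constant signal equal to the mean of $x$, and set

$$u_0(x)=\frac{6(x-\bar x)}{\gamma(x)},\qquad u_{j+1}(x)=T_{r_j}(u_j(x)),\quad 0\le j\le J. \tag{2}$$

Each level $j=0,\dots,J$ contributes a weight and a block of $2r_j+2$ numbers:

$$c_j=\max\big\{0,\ \min\{\gamma(u_j)-5,\ 1-2\rho_{r_j}(u_j)\}\big\},\qquad F_j=c_j\cdot\big(1,\ B_{r_j}Q(u_j)\big).$$

With $F=(F_0,\dots,F_J)$, define

$$f(x)=\frac{\gamma(x)\,F(x)}{1+\|F(x)\|_2}\quad\text{for }x\in\mathcal X,\qquad f(x)=0\quad\text{otherwise}. \tag{3}$$

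The scalar factor in (3) serves only to make $f$ continuous at periodic signals.

*The decoder.* Given $f(x)$ and $f(y)$, find the first level $j$ at which both blocks are nonzero, and divide each of the two blocks by its first entry. Both weights are positive, so Lemma 4 determines $U=Q(u_j(x))$ and $V=Q(u_j(y))$. Return

$$\hat s=\arg\min_t\|V-D^tU\|_\infty. \tag{4}$$

A standard coincidence argument shows that the term $n/p$ in Theorem 1 is needed.

**Lemma 5 (Coincidence Bound).** *Every universal sensing map has $m\ge2n/p$.*

For composite $n$ we have $n/p\ge\sqrt n$. Theorem 1 is therefore optimal within a factor $2+o(1)$ as $n\to\infty$ through composite values.

The proof of Theorem 1 uses only two facts about the abelian group $\mathbb Z_n$: it has $n$ elements, and each nonzero element has order at least $p$. It therefore also covers translations of images. For prime $p$, the cyclic translation of any aperiodic $p\times p$ image is determined by $4p+4\lceil\log_2p\rceil+2$ continuous measurements.

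## III. Universal Shift Retrieval Using Fourier Coefficients and Commuting Measurements

We now compare Theorem 1 with the sensing model of [1]. Let $\nu$ be the product of the distinct primes dividing $n$.

**Theorem 6 (Exact Cost of Linear Measurements).** *The smallest $m$ for which a real-linear universal sensing map exists is $2(n-n/\nu)$. It is attained by measuring the Fourier coefficients at all frequencies not divisible by $\nu$.*

Partial Fourier matrices are thus optimal among all sensing matrices. For squarefree $n$, however, they can omit only the mean.

Linearity is not the only obstacle. Theorem 1 of [1] assumes that $A^*AD=DA^*A$ and $\alpha AA^*=I$. These conditions imply $ADx=(\alpha ADA^*)Ax$, so the shift acts on the measurements through a matrix. This is what permits a correlation test on compressed data. The next theorem shows that this property is costly even for nonlinear maps.

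**Theorem 7 (Cost of Commuting with the Shift).** *Let $f$ be a universal sensing map. Suppose that some real $m\times m$ matrix $\bar D$ satisfies $f(Dx)=\bar Df(x)$ for all $x\in\mathcal X$. Then $m\ge2(n-n/p)$.*

The map (3) escapes this bound because the rounding rule $Q$ treats different rows differently. The table shows what the results give for the least possible $m$ at three nearby lengths.

| $n$ | linear | continuous and commuting | continuous |
|---|---|---|---|
| $65536=2^{16}$ | 65536 | 65536 | 65536 |
| $65537$ (prime) | 131072 | 131072 | at most 74 |
| $66049=257^2$ | 131584 | 131584 | 514 to 1066 |

## IV. Noisy Universal Shift Retrieval

Suppose now that $y=D^sx+e$, where the error enters before sensing. For $0<\varepsilon<1/2$, we say that $f$ *tolerates* $\varepsilon$ if some decoder returns $s$ from $(f(x),f(y))$ whenever $x\in\mathcal X$ and

$$\|e\|_2\le\varepsilon\,\Delta(x).$$

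As in the noisy guarantees of [1], the error is compared with the distance between different shifts. Cross-correlation of the uncompressed signals tolerates every $\varepsilon<1/2$.

**Theorem 8 (Recovery from Noisy Signals).** *Let $n$ be prime and $J\ge1$. The map (3), which has $m=6+2J\lceil n^{1/J}\rceil$, tolerates $\varepsilon=(7n)^{-2J-4}$.*

At prime lengths, $O(n^\beta)$ measurements therefore tolerate inverse polynomial noise for every fixed $\beta>0$. With $O(\log n)$ measurements, the tolerance is $n^{-O(\log n)}$. These levels are small, and some decay is unavoidable.

**Theorem 9 (Cost of Noise Tolerance).** *Let $n\ge200$ and $0<\varepsilon<1/2$. Every sensing map that tolerates $\varepsilon$ has $m>\varepsilon^2n/36$.*

## V. Conclusion

When every unique shift must be recovered, linear measurements compress by at most a factor of two. The same holds for continuous measurements on which the shift acts linearly. General continuous measurements need only $\Theta(n/p)$ real numbers at composite lengths and $O(\log n)$ at prime lengths.

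We have not shown that the logarithm is necessary, since our lower bound for prime $n$ is a constant. The gap between Theorems 8 and 9 also remains open. Finally, Lemma 4 relies on exact measurements, and we do not know how much precision a scheme of logarithmic size requires.

## Appendix A. Proofs: Noise-Free Universal Shift Retrieval

**Proof of Lemma 3.** Order statistics are $1$-Lipschitz in $\|\cdot\|_\infty$. Hence $\rho_r$ is $2n$-Lipschitz and $T_r$ is $48np$-Lipschitz. Next,

$$T_r(D^su)_g=24p\,\rho_r(D^{s-g}u)=T_r(u)_{g-s}.$$

Finally, $T_r(u)_g>0$ requires at least $r+1$ positions $(b,i)$ with $\kappa_{b-g}(u_{b,i})>0$. The functions $\kappa_a$ vanish at zero and are positive on disjoint sets. A zero entry of $u$ therefore contributes to no $g$, and a nonzero entry contributes to at most one. It follows that $(r+1)\|T_r(u)\|_0\le\|u\|_0$. ∎

**Proof of Lemma 4.** Let $z$ be the difference of two such vectors, and suppose that $B_rz=0$. The set $S$ of noninteger positions of $z$ has at most $2r$ elements. The polynomial $t\prod_{b\in S}(t-\pi^b)$ is a linear combination of $t,\dots,t^{2r+1}$. The same combination of the equations $B_rz=0$ gives

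$$\sum_{l\notin S}z_l\,\pi^l\prod_{b\in S}(\pi^l-\pi^b)=0 .$$

The factor multiplying the integer $z_l$ is an integer polynomial in $\pi$ of degree $l+\sum_{b\in S}\max(l,b)$. These degrees increase strictly with $l$. Since $\pi$ is transcendental, $z_l=0$ for all $l\notin S$. The columns indexed by $S$ are independent, because they form a Vandermonde matrix with distinct nonzero nodes. Hence $z=0$. ∎

Two more lemmas are needed for Theorem 1. The first shows that some level works for all shifts of a signal at once.

**Lemma 10 (A Common Level).** *For every $x\in\mathcal X$ there is $j\in\{0,\dots,J\}$ such that $\gamma(u_j(x))\ge6$ and $\rho_{r_j}(D^su_j(x))<1/4$ for all $s$.*

**Proof.** We first show that an $n\times1$ array $w$ with $\|w\|_0<p$ satisfies

$$\|w\|_\infty\le(p-1)\gamma(w). \tag{5}$$

Choose $a$ with $|w_a|=\|w\|_\infty$, and let $s\ne0$. The order of $s$ is at least $p$, so the positions $a,a+s,\dots,a+(p-1)s$ are distinct. Thus $w$ vanishes at one of them. Telescoping from $a$ to that position gives $|w_a|\le(p-1)\|w-D^sw\|_\infty$, which proves (5).

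Since $u_0$ has $2n$ entries, Lemma 3 gives

$$\|u_1\|_0\le\frac{2n}{2n/p+1}<p .$$

Each further level divides this bound by $\lceil p^{1/J}\rceil$. Hence (5) applies to $u_1,\dots,u_{J+1}$. Moreover $\|u_{J+1}\|_0<1$, so $u_{J+1}=0$.

We have $\gamma(u_0)=6$ and $\gamma(u_{J+1})=0$. There is therefore a $j\le J$ with $\gamma(u_j)\ge6$ and $\gamma(u_{j+1})<6$. By (5), $\|u_{j+1}\|_\infty<6p$. By (1), this says that $\rho_{r_j}(D^{-g}u_j)<1/4$ for every $g$. ∎

**Lemma 11 (Correctness of the Decoder).** *Let $x,y\in\mathcal X$ and $s\in\mathbb Z_n$ satisfy*

$$\|u_j(y)-D^su_j(x)\|_\infty\le\delta:=\frac1{8n}\qquad\text{for }0\le j\le J .$$

*Then the decoder (4) returns $s$.*

**Proof.** At the level given by Lemma 10 we have $c_j(x)>0$. At the same level,

$$\gamma(u_j(y))\ge6-2\delta>5,\qquad \rho_{r_j}(u_j(y))<\tfrac14+2n\delta=\tfrac12 ,$$

so $c_j(y)>0$ as well. The decoder therefore finds a level at which both blocks are nonzero.

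Now let $j$ be the level that it selects. Then $\gamma(u_j(x))>5$, and the decoder obtains $U$ and $V$ exactly. Rounding moves each entry by at most one, so

$$\|V-D^sU\|_\infty\le2+\delta .$$

For $t\ne s$, on the other hand,

$$\|V-D^tU\|_\infty\ge\gamma(u_j(x))-2-\delta>3-\delta .$$

Since $\delta<1/2$, the unique minimizer in (4) is $s$. ∎

**Proof of Theorem 1.** The map $F$ is continuous on the open set $\mathcal X$. Since $\|f(x)\|_2\le\gamma(x)$, the map $f$ is continuous on all of $\mathbb C^n$. Its number of outputs is

$$\sum_{j=0}^J(2r_j+2)=4n/p+2+2J\lceil p^{1/J}\rceil .$$

By (2) and Lemma 3, $u_j(D^sx)=D^su_j(x)$ for all $j$. Lemma 11 with $y=D^sx$ shows that $f$ is universal. ∎

**Proof of Corollary 2.** For prime $n$, the periodic signals are the constants. Take $p=n$ and $J=\lceil\log_2n\rceil$, so that $\lceil n^{1/J}\rceil=2$. ∎

We turn to the lower bounds. For a prime $q$ dividing $n$, let

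$$P_q=\{x:D^{n/q}x=x\}.$$

This space is spanned by the complex exponentials with frequency divisible by $q$, and it has real dimension $2n/q$. The periodic signals form the union of the spaces $P_q$.

We use Dold's theorem [13]: *for a nontrivial finite group $G$, there is no continuous equivariant map from a $k$-connected $G$-space to a finite free $G$-complex of dimension at most $k$.*

**Lemma 12 (Equivariant Maps Without Zeros).** *Let $R=D^{n/p}$. Let $\bar R$ be a linear map on a finite-dimensional real space $W$, with $\bar R^p=I$ and no nonzero fixed vector. If a continuous map $h:\mathcal X\to W\setminus\{0\}$ satisfies $h(Rx)=\bar Rh(x)$, then $\dim W\ge2(n-n/p)$.*

**Proof.** Put $N=2(n-n/p)$. The set $\mathcal X$ is the complement of finitely many subspaces of real codimension at least $N$. By general position, it is $(N-2)$-connected. Give $W$ an $\bar R$-invariant inner product. Since $p$ is prime, the unit sphere of $W$ is a free $\mathbb Z_p$-complex of dimension $\dim W-1$. The map $h/\|h\|$ is equivariant, so Dold's theorem gives $\dim W-1>N-2$. ∎

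Every universal $f$ satisfies

$$f(Rx)\ne f(x)\qquad\text{for }x\in\mathcal X, \tag{6}$$

since otherwise the shifts $0$ and $n/p$ would produce the same data.

**Proof of Lemma 5.** Let $W$ be the space of $p$-tuples of vectors in $\mathbb R^m$ with sum zero, and let $\bar R$ rotate the tuple. Set

$$h(x)=\big(f(R^{i+1}x)-f(R^ix)\big)_{i=0}^{p-1}.$$

By (6), $h$ has no zeros. Lemma 12 gives $m(p-1)\ge2n(p-1)/p$. ∎

**Proof of Theorem 6.** *Sufficiency.* Let $x\in\mathcal X$. For each prime $q\mid n$ we have $x\notin P_q$, so some frequency $k$ not divisible by $q$ has $X_k\ne0$. This frequency is measured. If two shifts $s$ and $t$ both fit the data, then $n\mid k(s-t)$. The full power of $q$ in $n$ therefore divides $s-t$. Since this holds for every $q$, we get $s=t$.

*Necessity.* Let $K$ be the kernel of a real-linear universal map. We show that $\dim_{\mathbb R}K\le2n/\nu$.

First observe that if $v\notin P_q$, then $v+z$ is aperiodic for almost every $z\in P_q$. Indeed, $v+z\notin P_q$. For another prime $q'\mid n$, the exponential of frequency $q$ shows that $P_q\not\subseteq P_{q'}$. So $v+z\in P_{q'}$ holds at most on a proper affine subspace of $P_q$.

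Let $q\mid n$ be an odd prime, put $S=D^{n/q}$, and suppose that $v\in K\setminus P_q$. Then $Sv\notin P_q$. Also $v+Sv\notin P_q$, because $S^2$ generates the same group as $S$ and hence $(S-I)(v+Sv)=S^2v-v\ne0$. Choose $z\in P_q$ such that

$$x=Sv+z\qquad\text{and}\qquad x'=v+Sv+z$$

are both aperiodic. Then

$$x'-x=v,\qquad S^{-1}x'-S^{-2}x=v .$$

The pairs $(x,S^{-2}x)$ and $(x',S^{-1}x')$ have the same measurements and different shifts, a contradiction. Hence $K$ lies in the intersection $E$ of the spaces $P_q$ over the odd primes $q\mid n$. If there are none, take $E=\mathbb C^n$.

If $n$ is odd, then $\dim_{\mathbb R}E=2n/\nu$, and we are done.

If $n$ is even, then $E$ is spanned by the $2n/\nu$ exponentials with frequency divisible by $\nu/2$. Half of these frequencies are odd. They span a subspace $E_-$ of real dimension $2n/\nu$ on which $D^{n/2}=-I$. Suppose that $0\ne v\in K\cap E_-$, and choose $z\in P_2$ with $x=v+z$ aperiodic. Then $D^{n/2}x-x=-2v\in K$, contradicting (6). Thus $K\cap E_-=\{0\}$, and

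$$\dim_{\mathbb R}K\le4n/\nu-2n/\nu=2n/\nu . \qquad ∎$$

**Proof of Theorem 7.** Let $W_0$ be the span of $f(\mathcal X)$, and put $\bar R=\bar D^{n/p}$. The space $W_0$ is invariant under $\bar R$, and $\bar R^p=I$ on it. Let $W=(\bar R-I)W_0$. The sum $I+\bar R+\dots+\bar R^{p-1}$ vanishes on $W$, so $W$ has no nonzero fixed vector. The map $h(x)=f(Rx)-f(x)$ takes values in $W$ and is equivariant. By (6), it has no zeros. Lemma 12 gives $m\ge\dim W\ge2(n-n/p)$. ∎

## Appendix B. Proofs: Noisy Universal Shift Retrieval

**Proof of Theorem 8.** Write $x'=D^sx$, so that $y=x'+e$, and let $\eta=\|e\|_\infty/\gamma(x)$. Since $\Delta(x)\le\sqrt{2n}\,\gamma(x)$,

$$\eta\le\sqrt{2n}\,(49n^2)^{-J-2}\le\tfrac14(48n^2)^{-J-1}. \tag{7}$$

In particular $\eta\le1/4$. From $|\gamma(y)-\gamma(x)|\le2\eta\gamma(x)$ we get

$$\gamma(y)\ge\gamma(x)/2>0,\qquad |\gamma(x)/\gamma(y)-1|\le4\eta .$$

Because $n$ is prime, the shift attaining $\gamma(x)$ generates $\mathbb Z_n$. Any two entries in a column of $x$ therefore differ by at most $(n-1)\gamma(x)$. It follows that $\|u_0(x')\|_\infty\le6(n-1)$. Now

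$$u_0(y)-u_0(x')=\Big(\frac{\gamma(x)}{\gamma(y)}-1\Big)u_0(x')+\frac{6(e-\bar e)}{\gamma(y)},$$

and the right side has $\|\cdot\|_\infty$-norm at most $24(n-1)\eta+24\eta=24n\eta$.

By Lemma 3, each level multiplies this bound by at most $48n^2$. Using (7), we obtain for $0\le j\le J$

$$\|u_j(y)-D^su_j(x)\|_\infty\le24n\eta\,(48n^2)^J\le\frac1{8n}.$$

Lemma 11 completes the proof. ∎

The last proof uses Gromov's Gaussian waist theorem [14]. *Let $1\le m\le N$, let $f:\mathbb R^N\to\mathbb R^m$ be continuous, and let $g\in\mathbb R^N$ and $g'\in\mathbb R^m$ be standard Gaussian vectors. Then $f$ has a fiber $Z=f^{-1}(w)$ such that*

$$\Pr[\operatorname{dist}(g,Z)\le t]\ge\Pr[\|g'\|_2\le t]\qquad\text{for all }t>0 .$$

**Proof of Theorem 9.** Suppose that $1\le m\le\varepsilon^2n/36$. Apply the waist theorem with $N=2n$ and $t=2\sqrt m\le\varepsilon\sqrt n/3$. By Markov's inequality, $g$ lies within distance $t$ of $Z$ with probability at least $3/4$. The same is true of $Dg$. Both events therefore hold with probability at least $1/2$.

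For $s\ne0$, the variable $Y_s=\|g-D^sg\|_2$ is a $2$-Lipschitz function of $g$, with $\mathbb EY_s^2=4n$. The Gaussian Poincaré inequality gives $\mathbb EY_s\ge\sqrt{4n-4}\ge\frac32\sqrt n$. Gaussian concentration then gives $\Pr[Y_s<\sqrt n]\le e^{-n/32}$. For $n\ge200$, it follows that

$$\Pr[\Delta(g)<\sqrt n]\le ne^{-n/32}<\tfrac12 .$$

We can thus fix $g$ with $\Delta(g)\ge\sqrt n$, and points $x,y\in Z$ with $\|x-g\|_2\le t$ and $\|y-Dg\|_2\le t$. Then

$$\Delta(x)\ge\sqrt n-2t\ge\tfrac23\sqrt n,\qquad \|y-Dx\|_2\le2t\le\varepsilon\Delta(x).$$

The decoder must return $1$ for the pair $(x,y)$ and $0$ for the pair $(x,x)$. This is impossible, since $f(y)=f(x)$. ∎
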